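# A Direct Proof of Amari's Theorems on Learning Patterns and Pattern Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amari gave a sufficient condition for a net of threshold elements to remember many correlated patterns learned under noise, together with a Hamming radius within which each is recalled. His theorem is proved here by a single estimate made at the cue pattern, without lemmas or stability numbers. The model is his: the net is synchronous, its thresholds are zero, its weights equal the correlation matrix of the stimuli, and ties do not occur. The same estimate proves his theorem on pattern sequences learned without noise.**

**The estimate also gives a larger radius of recall whenever the noise intensity lies strictly between 0 and 1 and Amari's radius exceeds 1. In an example, the number of errors guaranteed to be corrected rises from 6 to the exact value 23.**

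***Index Terms*—Associative memory, correlation matrix, radius of recall, self-organization, sequential recall, threshold elements.**

## I. Introduction

A net whose weights record the correlations of its stimuli can restore a learned pattern from an imperfect cue. The central result of Amari [1] tells when many patterns can be held in this way at once, and how imperfect the cue may be. It appears as Theorem 5 of [1] for patterns and as Theorem 6 for pattern sequences. Correlations and frequencies are arbitrary, and in Theorem 5 each pattern is learned under its own level of noise.

The proof in [1] has two stages. First, the inputs to the elements are estimated when the net is exactly in a learned pattern. Second, that estimate is carried to nearby states by a theory of stability numbers, consisting of Lemmas 1–3 and Theorems 1 and 2 of [1]. This theory can be pruned to a perturbation bound based on $|w_{ij}|\le 1$, but the two stages then still remain.

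The present proof has one stage. The response to a cue is a weighted vote of the learned patterns, and the vote is counted at the cue itself. That a pattern is an equilibrium state becomes the case of a cue with no errors. No order statistics, recursion, or bounds on individual weights are used. The resulting inequality is also stronger than the two stages combined, which accounts for the larger radius.

Splitting the input into a signal and the crosstalk of the other patterns is a standard device, and no novelty is claimed for it. It is used at the learned pattern in [1]; see [2, Sec. IV] for a recent account. The closest later results concern $m$ orthogonal, equally weighted patterns without noise, for which the one-step radius $n/2m$ is given by Personnaz, Guyon, and Dreyfus [3] and by Baram [4]. In that case the argument below reduces to the familiar one. Related conditions for recall have been studied by Cottrell [5] and, for weighted bidirectional memories, in [6] and [7]. The contribution here is that one direct count proves Amari's full statement and improves its dependence on noise. The claim of greater simplicity refers to the two-stage proof, whole or pruned, which is the only proof of the full statement known to the present author.

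Section II describes the model, Section III proves the main theorem, and Section IV treats sequences. For completeness, Section V condenses Amari's results on general nets into one statement, on which the earlier sections do not depend. Only definitions are taken from [1].

## II. Self-Organizing Nets of Threshold Elements

### A. State Transition

A *state*, or *pattern*, is a column vector in $\{1,-1\}^n$. A net with weight matrix $W=(w_{ij})$ and threshold vector $h$ passes from state $z$ to state

$$Tz=\operatorname{sgn}(Wz-h),$$

the sign being taken componentwise. A state with $Tx=x$ is an *equilibrium state*. Except in Sections IV-A and V, $h=0$.

As in [1, footnote 1], ties are excluded: no component of $Wz-h$ is zero. In Sections III and IV this is needed only for cues lying exactly at the stated radius.

Let $\operatorname{dis}(z,x)$ be the number of components in which $z$ and $x$ differ, and put

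$$N(x,r)=\{z\mid \operatorname{dis}(z,x)\le r\},\qquad \cos(x,y)=\frac{x\cdot y}{n}.$$

### B. Learned Weights

The weight matrix after learning is taken, as in [1], to be the correlation matrix of the stimuli $x(\tau)$. This is the mean of $x(\tau)x(\tau)^t$ in a *type I net*, and the mean of $x(\tau+1)x(\tau)^t$ in a *type II net*.

Suppose a type I net is shown patterns $x_1,\dots,x_m$ with relative frequencies $\lambda_1,\dots,\lambda_m$. Whenever $x_\beta$ is shown, its components are reversed independently with probability $p_\beta$. Put

$$\sigma_\beta^2=4p_\beta(1-p_\beta),\qquad \tilde\lambda_\beta=(1-\sigma_\beta^2)\lambda_\beta,\qquad \sigma^2=\sum_\beta\lambda_\beta\sigma_\beta^2 .$$

The number $\sigma^2$ is the noise intensity. Noise multiplies the mean product of two distinct components of $x_\beta$ by $(1-2p_\beta)^2=1-\sigma_\beta^2$, and leaves the square of a component equal to 1. Thus, with $E$ the unit matrix,

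$$W=\sum_\beta\tilde\lambda_\beta\,x_\beta x_\beta^t+\sigma^2E,\qquad \sum_\beta\tilde\lambda_\beta=1-\sigma^2. \tag{1}$$

## III. Recall of Patterns by Type I Net

### A. Recall of Many Patterns

For a learned pattern $x_\alpha$, put

$$\bar\epsilon_\alpha=\sum_{\beta\ne\alpha}\tilde\lambda_\beta\,|\cos(x_\alpha,x_\beta)|,\qquad s_\alpha=\frac n2(\tilde\lambda_\alpha-\bar\epsilon_\alpha)+\frac{\sigma^2}{2}.$$

The following is Theorem 5 of [1], with recall in a single transition.

*Theorem 1:* In the net with weights (1), zero thresholds, and no ties, $Tz=x_\alpha$ for every $z\in N(x_\alpha,s_\alpha)$. In particular, $x_\alpha$ is an equilibrium state when

$$\tilde\lambda_\alpha>\bar\epsilon_\alpha-\frac{\sigma^2}{n}. \tag{2}$$

*Proof:* Let $d=\operatorname{dis}(z,x_\alpha)$. Reversing $d$ components of $x_\alpha$ changes its inner product with any pattern by at most $2d$. Hence, for every $i$,

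$$
\begin{aligned}
x_{\alpha i}(Wz)_i
&=\sum_\beta\tilde\lambda_\beta\,x_{\alpha i}x_{\beta i}\,(x_\beta\cdot z)+\sigma^2x_{\alpha i}z_i\\
&\ge\tilde\lambda_\alpha(n-2d)-\sum_{\beta\ne\alpha}\tilde\lambda_\beta\bigl(|x_\beta\cdot x_\alpha|+2d\bigr)+\sigma^2x_{\alpha i}z_i\\
&=n(\tilde\lambda_\alpha-\bar\epsilon_\alpha)-2(1-\sigma^2)d+\sigma^2x_{\alpha i}z_i .
\end{aligned}
\tag{3}
$$

Since $x_{\alpha i}z_i\ge1-2d$, this is at least $2(s_\alpha-d)$. So for $d\le s_\alpha$ the nonzero number $(Wz)_i$ has the sign of $x_{\alpha i}$. Condition (2) says that $s_\alpha>0$, and then $z=x_\alpha$ may be taken. ∎

### B. Effect of Noise on the Radius

The last term of (3) is never below $-\sigma^2$, however many errors the cue contains. This gives a second radius.

*Corollary:* In the net of Theorem 1, if $\sigma^2<1$, then $Tz=x_\alpha$ for every $z\in N(x_\alpha,r_\alpha)$, where

$$r_\alpha=\frac{n(\tilde\lambda_\alpha-\bar\epsilon_\alpha)-\sigma^2}{2(1-\sigma^2)}=s_\alpha+\frac{\sigma^2}{1-\sigma^2}(s_\alpha-1).$$

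*Proof:* Since $x_{\alpha i}z_i\ge-1$, the last line of (3) is at least $2(1-\sigma^2)(r_\alpha-d)$. ∎

Thus $r_\alpha>s_\alpha$ whenever $0<\sigma^2<1$ and $s_\alpha>1$. If all patterns are learned under the same noise intensity, then

$$r_\alpha=\frac n2\Bigl(\lambda_\alpha-\sum_{\beta\ne\alpha}\lambda_\beta|\cos(x_\alpha,x_\beta)|\Bigr)-\frac{\sigma^2}{2(1-\sigma^2)}.$$

Noise then subtracts an amount independent of $n$, whereas in $s_\alpha$ it multiplies the leading term by $1-\sigma^2$. For a single pattern this behavior was already found in [1, Theorem 4].

*Example:* Let $n=100$ and $m=2$. Let every component of $x_1$ be 1, and let $x_2$ be $-1$ on the first 50 components and 1 on the last 50. Take $\lambda_1=\lambda_2=1/2$ and $p_1=p_2=1/4$, so that $\sigma^2=3/4$ and $\tilde\lambda_1=\tilde\lambda_2=1/8$. Then

$$(Wz)_i=\tfrac14(S_i+3z_i),$$

where $S_i$ is the sum of the components of $z$ over the half containing $i$. As $S_i$ is even, there are no ties.

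Here $s_1=6.625$ and $r_1=23.5$. Theorem 1 therefore guarantees the correction of 6 errors, and the corollary guarantees 23. Now reverse 24 components of $x_1$ within one half. On that half $S_i=2$, so every element keeps its value. This cue is itself an equilibrium state and never reaches $x_1$. Hence 23 is exact, even if arbitrarily many transitions are allowed.

## IV. Recall of Pattern Sequences by Type II Net

### A. Definition of Stability Numbers

The conclusion of Amari's theorem on sequences is phrased in terms of stability numbers, so their definition is needed. Let $u_i(y)=|(Wy-h)_i|$. For an integer $q\ge0$, let $s(y,q)$ be the integer part of half the $(q+1)$st smallest of $u_1(y),\dots,u_n(y)$, the largest being used if $q\ge n$.

The several recursions of [1, Sec. II] are all instances of

$$\rho_0(y)=0,\qquad \rho_k(y)=s\bigl(y,\rho_{k-1}(Ty)\bigr). \tag{4}$$

The integers $s(y,q)$ are nonnegative, bounded, and nondecreasing in $q$. By induction $\rho_k(y)$ is nondecreasing in $k$, and so it reaches a final value $\rho_\infty(y)$. Amari's numbers are the following.

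a) The $k$th stability number of an equilibrium state $y$ is $\rho_k(y)$.

b) In a state-transition sequence $y_1,\dots,y_L$, where $y_{j+1}=Ty_j$, the stability number of $y_j$ is $\rho_{L-j}(y_j)$.

c) The stability number of an equilibrium state $y$, or of a state $y$ in a cycle, is $\rho_\infty(y)$.

### B. Recall of Many Sequences

Suppose a type II net is shown sequences $B_\alpha=\{x_1^\alpha,\dots,x_{m_\alpha+1}^\alpha\}$ with relative frequencies $\lambda_\alpha$ and without noise. A sequence may be closed, that is, $x_{m_\alpha+1}^\alpha=x_1^\alpha$. Label the individual steps by $a=(\alpha,j)$, $1\le j\le m_\alpha$, and put

$$x_a=x_j^\alpha,\qquad y_a=x_{j+1}^\alpha,\qquad c_a=\lambda_\alpha/m_\alpha .$$

The weight matrix [1, (25)] is then

$$W=\sum_b c_b\,y_bx_b^t,\qquad \sum_b c_b=1. \tag{5}$$

With $[\,\cdot\,]$ denoting the integer part, put

$$\epsilon_j^\alpha=\sum_{b\ne a}c_b\,|\cos(x_a,x_b)|,\qquad s_j^\alpha=\Bigl[\frac n2\Bigl(\frac{\lambda_\alpha}{m_\alpha}-\epsilon_j^\alpha\Bigr)\Bigr].$$

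The following is Theorem 6 of [1].

*Theorem 2:* In the net with weights (5), zero thresholds, and no ties, suppose that $\lambda_\alpha>m_\alpha\epsilon_j^\alpha$ for $j=1,\dots,m_\alpha$. Then $B_\alpha$ is a state-transition sequence, and a cycle if it is closed. For each of these $j$, every $z\in N(x_j^\alpha,s_j^\alpha)$ satisfies $Tz=x_{j+1}^\alpha$, and the stability number of $x_j^\alpha$ in $B_\alpha$ is at least $s_j^\alpha$.

*Proof:* Let $a=(\alpha,j)$ and $d=\operatorname{dis}(z,x_a)$. The count made in (3) now reads

$$
\begin{aligned}
y_{ai}(Wz)_i&\ge c_a(n-2d)-\sum_{b\ne a}c_b\bigl(|x_b\cdot x_a|+2d\bigr)\\
&=n(c_a-\epsilon_j^\alpha)-2d\;\ge\;2(s_j^\alpha-d).
\end{aligned}
$$

Hence $Tz=y_a$ for $d\le s_j^\alpha$, and by hypothesis this includes $d=0$. The case $d=0$ also gives $u_i(x_a)\ge2s_j^\alpha$ for all $i$. Therefore $s(x_a,q)\ge s_j^\alpha$ for every $q$, and by (4) the stability number of $x_a$ is one of these values. ∎

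The hypothesis in [1] is also imposed for $j=m_\alpha+1$, which is unnecessary. No conclusion is lost by omitting this index. In a cycle it repeats $j=1$, and the last state of an open sequence has stability number 0 by definition.

## V. Stability of State Transition in a General Net

The results of [1] on equilibrium states, sequences, and cycles of an arbitrary net follow from one statement. Its proof is Amari's perturbation estimate [1, Lemma 2], arranged as a count of the elements that go wrong.

*Theorem 3:* In a net with $|w_{ij}|\le1$, arbitrary thresholds, and no ties, $\operatorname{dis}(z,y)\le\rho_k(y)$ implies $T^kz=T^ky$.

*Proof:* For $k=0$ the states are equal. Let $k\ge1$ and $q=\rho_{k-1}(Ty)$. By induction it suffices to show that $\operatorname{dis}(Tz,Ty)\le q$, and we may suppose $q<n$. If $Tz$ and $Ty$ differ in component $i$, then $(Wz-h)_i$ and $(Wy-h)_i$ are nonzero and of opposite signs. Hence

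$$u_i(y)<|(W(y-z))_i|\le2\operatorname{dis}(z,y)\le2s(y,q).$$

So $u_i(y)$ is strictly below the $(q+1)$st smallest of $u_1(y),\dots,u_n(y)$. This can hold for at most $q$ indices. ∎

For an equilibrium state $y$ the conclusion is $T^kz=y$. Since $\rho_k(y)=\rho_\infty(y)$ for large $k$, both parts of [1, Theorem 2] follow. Taking $y$ in a cycle and $k$ large gives [1, Theorem 3].

## VI. Conclusions

Amari's conditions for remembering many patterns and pattern sequences, with their radii of recall, follow from one count of signal against crosstalk at the cue. The theory of stability numbers is not needed to prove them. For patterns, the count keeps the self-connections created by noise apart from the other weights, and this gives the radius $r_\alpha$. That radius is exact in the example given. In general it is only a sufficient bound, because cancellation among the crosstalk terms is ignored.

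## References

[1] S.-I. Amari, "Learning patterns and pattern sequences by self-organizing nets of threshold elements," *IEEE Trans. Comput.*, vol. C-21, pp. 1197–1206, Nov. 1972.

[2] N. Dehghani, "Memory as an energy landscape—Hopfield," arXiv:2609.02195, 2026.

[3] L. Personnaz, I. Guyon, and G. Dreyfus, "Collective computational properties of neural networks: New learning mechanisms," *Phys. Rev. A*, vol. 34, pp. 4217–4228, 1986.

[4] Y. Baram, "Orthogonal patterns in binary neural networks," NASA Ames Research Center, Tech. Memo., NTRS document 19880008936, Mar. 1988.

[5] M. Cottrell, "Stability and attractivity in associative memory networks," *Biol. Cybern.*, vol. 58, pp. 129–139, 1988.

[6] Y.-F. Wang, J. B. Cruz, Jr., and J. H. Mulligan, Jr., "Guaranteed recall of all training pairs for bidirectional associative memory," *IEEE Trans. Neural Networks*, vol. 2, pp. 559–567, 1991.

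[7] D. Shen and J. B. Cruz, Jr., "Encoding strategy for maximum noise tolerance bidirectional associative memory," Air Force Research Laboratory, Rep. AFRL-VA-WP-TP-2003-318, July 2003.
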